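\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Ent}{\operatorname{Ent}}
\allowdisplaybreaks

\title{Queueing Analysis of Multi-GPU Inference Servers in Heavy Traffic:
The Cost of Pooling and the Optimal Latency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference services often run one model on several GPUs. Under dynamic
batching, a GPU that becomes free takes all waiting jobs as one batch.
We analyze $k$ identical GPUs with Poisson arrivals, no limit on the batch
size, and processing time $\alpha b+\tau$ for $b$ jobs, where
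$\alpha,\tau>0$. For every fixed $k$, we first find the limiting latency
distribution of dynamic batching with a shared queue as the load $\rho$
tends to one. The mean latency is asymptotic to
$\frac{2k+1}{k+1}(\tau+\frac{\alpha}{2k})/(1-\rho)$. Hence, if $k\ge2$ and
$\tau/\alpha>3/2+1/k$, a shared queue is slower near saturation than
separate queues with random routing. We then determine the heavy-traffic
limit of the least mean latency over all nonpreemptive, nonanticipating
policies. It is the critical parameter of a first-order differential
equation, and policies that stagger the GPUs come arbitrarily close to it.
Dynamic batching misses this limit for every $k$, by a factor that is less
than $2$ and tends to $2$ as $k$ grows. We also bound the optimal mean
latency in closed form at every load.
\end{abstract}

\section{Introduction}

A GPU processes inference jobs more efficiently in batches than one at a
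time. Measurements on deep neural networks show that a batch of $b$ jobs
takes a nearly deterministic time $\alpha b+\tau$, where the overhead
$\tau$ is often several times $\alpha$ \cite{Chen,Inoue}. The simplest way
to exploit this is dynamic batching, in which a free GPU takes every
waiting job at once. Inoue \cite{Inoue} modeled a single GPU under this
rule and obtained a closed-form upper bound on the mean latency, which
agrees well with measurements.

An operator who wants to use this theory faces two further questions.
What is the latency when several GPUs serve the same stream of jobs? And
how much latency does dynamic batching give away, compared with the best
possible policy?

The evidence on the first question comes mostly from experiments and
deterministic calculations. Chen et al.\ \cite{Chen} observed that eager
dispatching breaks up an evenly staggered pattern of batches. They and Tian
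et al.\ \cite{Tian} built schedulers that stagger the GPUs, and computed the
waiting time of an ideal staggered pattern. The same mechanism is known in
transportation. For two elevators whose trip time is linear in the load,
Newell \cite{Newell} found chaotic motion in a deterministic approximation,
with nearly uniform headways in heavy traffic; see \cite{Nagatani} for
shuttle buses. For one server the batch sizes essentially form a branching
process with immigration, and gamma limits are familiar from polling theory
\cite{CPR,Mei}. With several servers, batches overtake each other and the
branching structure is lost. We know of no earlier limit theorem for the
latency in that case.

On the second question, threshold rules are optimal when the processing time
does not depend on the batch size \cite{Deb}, and in aggregation models
with a fee per batch \cite{Lu}. For size-dependent processing times, Xu,
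Zhou and Niu \cite{Xu} point out that even the one-server problem had been
left unsolved, and they compute approximately optimal policies for it
numerically. Diffusion control problems similar to ours were proposed, on
the basis of formal approximations, for single-server systems with setups
\cite{MRW,RW}.

This paper answers both questions in heavy traffic. We keep the assumptions
of \cite{Inoue} (Poisson arrivals, deterministic affine processing times,
unlimited batch size), take $\tau>0$, and allow any fixed number $k$ of
identical GPUs. Theorem~\ref{thm:greedy} gives the limit law of the latency
$W$ under dynamic batching as the load $\rho$ tends to one. In particular,
\begin{equation}\label{eq:wk}
\lim_{\rho\uparrow1}(1-\rho)\E[W]
=w_k:=\frac{2k+1}{k+1}\Bigl(\tau+\frac{\alpha}{2k}\Bigr).
\end{equation}
In an ordinary queue, pooling $k$ servers divides the heavy-traffic delay
by $k$. Here the coefficient of $\tau$ \emph{increases} with $k$. For both
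GPUs whose parameters are quoted in Section~\ref{sec:num}, a shared queue
is worse near saturation than random routing, for every $k\ge2$.
Theorem~\ref{thm:opt} identifies the corresponding limit $\gamma_k$ of the
least mean latency over all nonpreemptive, nonanticipating policies. To our
knowledge this is new even for $k=1$. As $k$ grows, $w_k$ tends to $2\tau$
and $\gamma_k$ tends to $\tau$. The loss from pooling is therefore caused by
the batching rule, and a better rule turns it into a gain.

Formula (\ref{eq:wk}) rests on the following observation. At critical load,
the normalized residual processing times approximately follow a piecewise
linear map, which sends each of $k$ congruent pieces of a simplex onto the
whole simplex. This map preserves the uniform distribution; the case $k=2$
corresponds to Newell's finding. It has many other invariant measures,
however, including the evenly staggered orbit, and the main difficulty is to
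show that the queue selects the uniform one. We prove that the order in
which the GPUs start their batches has asymptotically maximal entropy, and
then recover the state from that order. The use of entropy to identify
small-noise limits comes from dynamical systems \cite{CY,Kifer}. Our noise
is lattice-valued, enters one coordinate at a time, and is mixed with idle
periods, so we give a direct argument.

Section~\ref{sec:model} defines the model. Section~\ref{sec:analysis}
treats dynamic batching first and optimal policies afterwards, and ends with
bounds valid at every load. Section~\ref{sec:num} evaluates the formulas for
measured GPU parameters, and Section~\ref{sec:end} concludes.

\section{Model}\label{sec:model}

Jobs arrive in a Poisson process of rate $\lambda$ at an unlimited buffer
shared by $k\ge1$ identical GPUs. All results are under the following
assumption.

\begin{assumption}\label{as}
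(i) A batch of any size $b\ge1$ occupies one GPU without interruption for
time $\alpha b+\tau$, where $\alpha,\tau>0$, and its jobs leave together.
(ii) The load $\rho:=\lambda\alpha/k$ satisfies $0<\rho<1$.
\end{assumption}

A \emph{policy} decides when an idle GPU starts a batch and which waiting
jobs the batch contains. It may use the whole past, randomize, and leave
GPUs idle, but it does not know future arrivals. Start the system empty and
let $L(t)$ be the number of jobs present at time $t$. In line with Little's
law, the mean latency of a policy is
\[
\overline W=\limsup_{t\to\infty}\frac1{\lambda t}\E\int_0^tL(u)\,\dd u .
\]
Let $W^*$ be the infimum of $\overline W$ over all policies.

Under \emph{dynamic batching}, an idle GPU takes all waiting jobs as soon as
there is at least one. We write $W$ for the stationary latency of a job
under this policy. The system is regenerative by Lemma~\ref{lem:stable}, so
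$\overline W=\E[W]$. Under \emph{random routing}, each job joins the private
buffer of a uniformly chosen GPU, which applies dynamic batching to it. This
gives $k$ independent copies of the model of \cite{Inoue}, each with load
$\rho$.

\section{Queueing Analysis}\label{sec:analysis}

Put $\ep=1-\rho$. Limits are taken as $\ep\to0$ with $k,\alpha,\tau$ fixed.
In the proofs we take $\alpha$ as the unit of time, so that $\alpha=1$ and
$\lambda=k\rho$; theorems and corollaries are stated in the original units.
Except in Lemma~\ref{lem:stable} and Theorem~\ref{thm:all}, we assume that
$\ep$ is small, and in particular that $\lambda\ge k-1/2$. The letter $C$
denotes constants that do not depend on $\ep$ or on the state. We write
$\|\cdot\|_p$ for the $L^p$ norm of a random variable, $e_i$ for the $i$th
unit vector, and $e=e_1+\dots+e_k$.

\subsection{Preliminaries}

Consider dynamic batching. Let $R_n\in[0,\infty)^k$ be the vector of
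residual processing times just after the $n$th batch starts. The buffer is
empty at that moment, so $(R_n)$ is a Markov chain. For a state $R$, put
\[
m=\min_jR_j,\qquad V=\sum_jR_j\ge1,\qquad Y=R/V .
\]
Thus $Y$ lies in the simplex $\mathcal S=\{y\ge0:\sum_jy_j=1\}$.

Let $I$ be the least index with $R_I=m$. The number $A$ of arrivals before
GPU $I$ becomes free is Poisson with mean $\lambda m$. If $A=0$, this GPU
waits for a further time $\xi$, which is independent and exponential with
rate $\lambda$. The size $B$ of the next batch, the time $T$ until it starts,
and the next state are
\begin{equation}\label{eq:chain}
B=A+\one_{\{A=0\}},\qquad T=m+\xi\one_{\{A=0\}},\qquad
R'=(R-Te)^++(B+\tau)e_I .
\end{equation}
We write $I_n,A_n,\xi_n,T_n$ for the variables of the step from $R_{n-1}$ to
$R_n$, $\Delta$ for a one-step increment, and $\E_R$ for expectation given
the current state. From (\ref{eq:chain}),
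\[
\Delta V=A-km+\tau+\one_{\{A=0\}}\Bigl(1-\sum_{j\ne I}\min(R_j-m,\xi)\Bigr).
\]
Since $(k-1)/\lambda\le1$, it follows that, given $R$ and for each $p\ge1$,
\begin{gather}
\E_R[\Delta V]=\tau-k\ep m+\iota(R),\qquad 0\le\iota(R)\le\exp(-\lambda m),
\label{eq:drift}\\
\|\Delta V-(A-\lambda m)\|_p\le C(1+\ep m),\qquad
\|A-\lambda m\|_p\le C(1+\sqrt m).\label{eq:noise}
\end{gather}
We use Foster's criterion and the following moment bound
\cite[Theorem 14.3.7]{MT}. If a nonnegative function of a positive Harris
recurrent chain has drift at most $c-f$, where $c$ is a constant and
$f\ge0$, then the stationary mean of $f$ is at most $c$.

\begin{lemma}\label{lem:stable}
For every $\rho<1$, the state $(1+\tau)e_1$ is reached from every state in
finite mean time. The chain has a unique stationary distribution, under
which $\E[m]<\infty$.
\end{lemma}

\begin{proof}
Choose $q>1$ with $\lambda^q<k$. Because
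$x^q-((x-T)^+)^q\ge x^{q-1}\min(x,T)$, the drift of $\sum_jR_j^q$ is at most
\[
\E_R[(B+\tau)^q]-\sum_jR_j^{q-1}\E_R[\min(R_j,T)].
\]
As $m\to\infty$, this is at most $(\lambda^q-k+o(1))m^q$. For bounded $m$ it
tends to $-\infty$ as $V\to\infty$, since $T$ is at least the time to the
next arrival. So the drift is at most $-(1+m)$ outside a bounded set, and
it is bounded on that set. From that set, the system empties before the next
arrival with probability bounded away from zero, and the next state is then
some $(1+\tau)e_i$. If $i\ne1$, a second such event leads to $(1+\tau)e_1$.
Foster's criterion and the moment bound finish the proof.
\end{proof}

The negative term in (\ref{eq:drift}) involves $m$, which may be much
smaller than $V$. Even a crude bound on $V$ therefore needs an argument.

\begin{lemma}\label{lem:crude}
There is $D>1$ such that, in steady state and for each integer $p\ge1$,
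$\E[V^p]$ is finite for small $\ep$ and $\E[V^p;\,V>\ep^{-D}]\to0$.
\end{lemma}

\begin{proof}
We first find $\beta\in(1/2,1)$ such that
\begin{equation}\label{eq:beta}
\E_R[(B+\tau)^\beta-(k-1)T^\beta]\ge\tau/2
\quad\text{for all $m\ge0$ and $\lambda\in[k-\tfrac12,k]$.}
\end{equation}
Divided by $m^\beta$, the left side tends to $\lambda^\beta-(k-1)$ as
$m\to\infty$. The convergence is uniform, and the limit is bounded away from
zero, for these $\lambda$ and for $\beta$ near $1$. This settles all $m$
above some $m_0$. At $\beta=1$ the left side is at least $\tau$, because
$\E_R[B]=\lambda\E_R[T]$. Continuity and compactness settle $m\le m_0$.

Let $\Phi=\sum_jR_j^\beta$. The difference $x^\beta-((x-T)^+)^\beta$ is at
most $Tx^{\beta-1}$ and at most $T^\beta$. We apply the first bound to one
largest coordinate and the second to the others. By (\ref{eq:beta}),
\[
\E_R[\Delta\Phi]\ge\tau/2-C(1+m)V^{\beta-1}.
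\]
Put $Z=V-(2+6/\tau)\Phi+z_0$, with the constant $z_0$ so large that
$V/2\le Z\le CV$. Then
\[
\E_R[\Delta Z]\le-2-k\ep m+C(1+m)V^{\beta-1},\qquad
\|\Delta Z\|_p\le C((1+m)^\beta+\ep m)\le CZ .
\]
The binomial expansion gives
\[
\E_R[\Delta(Z^p)]\le pZ^{p-1}
\bigl(-2-k\ep m+C(1+m)V^{\beta-1}+C\ep^2m\bigr).
\]
If $V\ge v_\ep:=\ep^{-2/(1-\beta)}$, then $V^{\beta-1}\le\ep^2$, and the
bracket is at most $-1$ for small $\ep$. The drift of $Z^p$ is thus at most
$Cv_\ep^p-Z^{p-1}$ everywhere. Applying this with $p+1$ in place of $p$, we
get $\E[V^p]\le Cv_\ep^{p+1}\le Cv_\ep^{2p}$. Finally,
$\E[V^p;V>v_\ep^3]\le v_\ep^{-9p}\E[V^{4p}]\to0$.
\end{proof}

\subsection{Equidistribution of the Residual Processing Times}

We follow the chain for $N=\lfloor\ep^{-1/8}\rfloor$ steps from a fixed
state with $V_0=v$. The total $V_n$ hardly moves in this time. Indeed, let
$\bar v=\max(v,\ep^{-1/2})$. As long as $\|V_n\|_p\le2\bar v$,
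(\ref{eq:noise}) gives
$\|V_{n+1}-V_n\|_p\le C(\sqrt{\bar v}+\ep\bar v)\le C\ep^{1/4}\bar v$. By
induction,
\begin{equation}\label{eq:slow}
\max_{n\le N}\|V_n-v\|_p\le C\ep^{1/8}\bar v .
\end{equation}
In the three lemmas of this subsection, the initial state may depend on
$\ep$ in any way subject to
\begin{equation}\label{eq:range}
\ep^{-1/2}\le v\le\ep^{-D}.
\end{equation}
Their conclusions are therefore uniform over such states. Let $\nu$ be
uniform on $\{0,\dots,N-1\}$ and independent of the chain. For $k=1$ the
lemmas are immediate from (\ref{eq:slow}), so the proofs assume $k\ge2$.

\begin{lemma}\label{lem:large}
$m_\nu\to\infty$ in probability.
\end{lemma}

\begin{proof}
Write $R_{(1)}\le\dots\le R_{(k)}$ for the ordered coordinates and
$U_j=R_{(1)}+\dots+R_{(j)}$. In this proof, $\Pr$ and $\E$ refer to the state
$R=R_\nu$. For bounded $f$, telescoping gives $\E[\Delta f]=O(1/N)$.

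We first show that near ties between large coordinates are rare. Fix
$K_1>0$ and $K_2>\tau+2$. Let $f(R)$ count the pairs $\{i,j\}$ with
$R_i,R_j\ge K_2$ and $|R_i-R_j|\le K_1$. A pair that does not contain $I$
and is counted in $R'$ was already counted in $R$. A pair $\{I,j\}$ is
counted in $R'$ only if $A\ge K_2-\tau$ and $|A+\tau-(R_j-m)|\le K_1$. By
Stirling's formula,
\begin{equation}\label{eq:stirling}
\sup_{x\ge0}\frac{x^b\exp(-x)}{b!}\le b^{-1/2},\qquad b\ge1 .
\end{equation}
On the other hand, if $m\ge K_2$ and $R_{(2)}-m\le K_1$, then a pair
containing $I$ is counted in $R$. Hence
\begin{equation}\label{eq:ties}
\Pr(m\ge K_2,\ R_{(2)}-m\le K_1)\le\frac{k(2K_1+1)}{\sqrt{K_2-\tau}}+O(1/N).
\end{equation}

By (\ref{eq:slow}), $U_k\to\infty$ in probability. Suppose the same holds for
$U_{j+1}$, where $1\le j<k$. If $R_{(j+1)}-m\le K_1$, then either the event
in (\ref{eq:ties}) occurs or $U_{j+1}\le k(K_1+K_2)$. Letting $\ep\to0$ and
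then $K_2\to\infty$, we see that $R_{(j+1)}-m\to\infty$ in probability.

The $j$ smallest coordinates of $R'$ either include the new batch or do not.
Accordingly,
\[
U_j'\ge\min\bigl(U_j+B+\tau-jT,\ R_{(j+1)}-m-\xi\bigr).
\]
Fix $\theta\in(0,1/2)$ with $(k-\frac12)(1-\exp(-\theta))\ge(k-1)\theta$.
If $\mathcal A(t)$ counts the arrivals in the next $t$ time units, then
$\exp(-\theta(\mathcal A(t)-jt))$ is a nonnegative supermartingale. Moreover
$T$ is a stopping time and $\mathcal A(T)=B$. So
$\E_R[\exp(-\theta(B-jT))]\le1$. As $\E[\exp(\theta\xi)]\le2$, telescoping
the bounded function $\exp(-\theta U_j)$ yields
\[
(1-\exp(-\theta\tau))\,\E[\exp(-\theta U_j)]
\le2\E[\exp(-\theta(R_{(j+1)}-m))]+1/N\to0 .
\]
Thus $U_j\to\infty$ in probability. The induction ends at $U_1=m$.
\end{proof}

The next lemma is the central step. It says that the GPUs do not take turns:
they start their batches in an asymptotically independent, uniform order.

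\begin{lemma}\label{lem:entropy}
For each fixed $\ell$, the law of $(I_{\nu+1},\dots,I_{\nu+\ell})$ converges
to the uniform law on $\{1,\dots,k\}^\ell$.
\end{lemma}

\begin{proof}
Put $J_n=*$ if $A_n\ge1$, and $J_n=\{j\ne I_n:R_{n-1,j}\le T_n\}$ if
$A_n=0$. Call $(I_n,J_n)$ the $n$th mark. Condition on
$\xi_1,\dots,\xi_N$ and fix a sequence $w$ of $N$ marks. By
(\ref{eq:chain}), if the first $n$ marks agree with $w$, then the fractional
parts of the coordinates of $R_n$ are determined. That is, $R_n$ lies in a
fixed coset $\Lambda_n$ of $\mathbb Z^k$.

Let $w_n=(i,J)$, and let $P_n(x,y)$ be the conditional probability of moving
from $x\in\Lambda_{n-1}$ to $y$ with this mark. We bound the sum of
$P_n(x,y)$ over the \emph{starting} state $x$.

If $J=*$, then $y$ determines $A_n=b:=y_i-\tau$. The state $x$ is determined
by $y$ and $m=x_i$, and $m$ ranges over a coset of $\mathbb Z$. The sum of a
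nonnegative unimodal function over unit-spaced points is at most its
integral plus its maximum. With (\ref{eq:stirling}), this gives
\[
\sum_xP_n(x,y)\le\sum_m\frac{(\lambda m)^b\exp(-\lambda m)}{b!}
\le\frac1\lambda+b^{-1/2}.
\]
If $J\ne*$, then $y$ and $m$ determine the coordinates of $x$ outside $J$,
and those in $J$ lie in $[m,m+\xi_n]$. The sum is then at most
$(1+\xi_n)^k\sum_m\exp(-\lambda m)\le3(1+\xi_n)^k$.

Define $c_n=1/\lambda+A_n^{-1/2}$ if $A_n\ge1$, and $c_n=3(1+\xi_n)^k$
otherwise. Induction on $n$ using these two bounds shows that, for every $y$,
\[
\E\Bigl[\one_{\{\text{first $n$ marks agree with $w$},\ R_n=y\}}
\prod_{l\le n}c_l^{-1}\Bigm|\xi_1,\dots,\xi_N\Bigr]\le1 .
\]
Let $\Xi$ consist of the $N$ marks and the integer vector
$\lfloor R_N\rfloor$, and let $q$ be its unconditional probability function.
Given the $\xi_n$, the value of $\Xi$ determines $R_N$. Multiplying the last
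display (with $n=N$) by $q$ and summing gives
$\E[q(\Xi)\prod_{n\le N}c_n^{-1}]\le1$. By Jensen's inequality, the Shannon
entropy of $\Xi$ satisfies
\begin{equation}\label{eq:ent}
\Ent(\Xi)\ge-\sum_{n=1}^N\E[\log c_n]\ge N\log k-o(N).
\end{equation}
The second inequality holds because $\lambda\to k$, $A_{\nu+1}\to\infty$ in
probability by Lemma~\ref{lem:large}, and $\xi_n$ is independent of $A_n$.

Almost all of this entropy belongs to the labels $I_n$. The $J_n$ take at
most $2^k+1$ values and $\Pr(J_{\nu+1}=*)\to1$, so
$\sum_n\Ent(J_n)=o(N)$ by concavity. A nonnegative integer variable with mean
$a$ has entropy at most $1+\log(1+a)$. So (\ref{eq:slow}) and
(\ref{eq:range}) give $\Ent(\lfloor R_N\rfloor)=O(\log(1/\ep))=o(N)$.
Therefore
\[
N\log k-\Ent(I_1,\dots,I_N)=o(N).
\]
Divide the blocks of $\ell$ consecutive labels into $\ell$ families of
disjoint blocks, and apply subadditivity of entropy to each family. We obtain
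\[
\sum_{n=0}^{N-\ell}\bigl(\ell\log k-\Ent(I_{n+1},\dots,I_{n+\ell})\bigr)=o(N).
\]
Each term is a relative entropy with respect to the uniform law, and
Pinsker's inequality proves the claim.
\end{proof}

\begin{lemma}\label{lem:uniform}
$Y_\nu$ converges in distribution to a uniform point $Y^*$ of $\mathcal S$.
\end{lemma}

\begin{proof}
Define the linear map $M_iy=y-y_ie_i+(y_i/k)e$, which spreads the $i$th
coordinate evenly over all coordinates. It nearly undoes a step of the
chain, since (\ref{eq:chain}) gives
\[
|M_IR'-R|\le C(1+\xi+|A-km|).
\]
During the first $N$ steps the right side has mean
$O(\sqrt v+\ep v)=o(v)$. With (\ref{eq:slow}), we get for fixed $\ell$
\begin{equation}\label{eq:decode}
Y_\nu-M_{I_{\nu+1}}\cdots M_{I_{\nu+\ell}}Y_{\nu+\ell}\to0
\quad\text{in probability.}
\end{equation}

Let $\Pi_\ell$ be a product of $\ell$ independent, uniformly chosen maps
$M_i$, independent of $Y^*$. Each $M_i$ is an affine bijection from
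$\mathcal S$ onto $\{y\in\mathcal S:y_i=\min_jy_j\}$. These $k$ sets have
equal volume and partition $\mathcal S$ up to null sets. Hence
$\Pi_\ell Y^*$ is uniform. If the coordinates of $z$ sum to zero, so do those
of $M_iz$, and $|M_iz|^2=|z|^2-(1+1/k)z_i^2$ in the Euclidean norm. Thus
\[
\E|\Pi_\ell z|^2=\Bigl(1-\frac{k+1}{k^2}\Bigr)^{\ell}|z|^2 .
\]
Taking $z=e_i-e_j$ shows that the mean diameter of $\Pi_\ell\mathcal S$ tends
to zero as $\ell\to\infty$.

By Lemma~\ref{lem:entropy}, the product of maps in (\ref{eq:decode})
converges in law to $\Pi_\ell$. Replacing $Y_{\nu+\ell}$ there by an
independent $Y^*$ causes an error of at most the diameter of the image of
$\mathcal S$. Let $\ep\to0$ and then $\ell\to\infty$.
\end{proof}

\subsection{Latency of Dynamic Batching}

We return to steady state and put $X=\ep V$ and $\mu_p=\E[X^p]$.

\begin{lemma}\label{lem:gamma}
$(X,Y)$ converges in distribution to $(X^*,Y^*)$, where $X^*$ is independent
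of $Y^*$ and is gamma distributed with shape $2k\tau$ and scale $1/2$. All
moments of $X$ converge.
\end{lemma}

\begin{proof}
Let $G(R)$ be either $\exp(-\lambda m)$ or $g(Y)-\E[g(Y^*)]$, with $g$
continuous on $\mathcal S$. We claim that
\begin{equation}\label{eq:avg}
\E[X^pG(R)]=o(1+\mu_p),\qquad p=1,2,\dots
\end{equation}
By stationarity the left side equals $\E[X_\nu^pG(R_\nu)]$. By
(\ref{eq:slow}), replacing $X_\nu$ by $X_0$ changes it by
$O(\ep^{1/8}(1+\mu_p))$. Now condition on $R_0$. States satisfying
(\ref{eq:range}) contribute $o(\mu_p)$, by Lemmas~\ref{lem:large} and
\ref{lem:uniform}. The remaining states contribute $o(1)$, by
Lemma~\ref{lem:crude}. This proves (\ref{eq:avg}).

We apply it to $g(y)=\min_jy_j$, noting that $\ep m=Xg(Y)$. Since
\begin{equation}\label{eq:min}
\Pr(k\min_jY_j^*>x)=(1-x)^{k-1},\qquad 0\le x<1,
\end{equation}
we have $\E[g(Y^*)]=k^{-2}$. From $\E[\Delta V]=0$ and (\ref{eq:drift}),
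\[
\tau\le\mu_1/k+o(1+\mu_1)\le\tau+1 .
\]
So $\mu_1$ is bounded and $\liminf\mu_1\ge k\tau$. For $p\ge2$,
(\ref{eq:noise}) gives
$\ep\E_R[(\Delta V)^2]=\lambda\ep m+O(\sqrt\ep(1+X)^2)$ and
$\E_R|\Delta V|^i\le C\ep^{-i/2}(1+X)^i$. Hence
\[
\frac{\ep^{p-1}}p\E_R[\Delta(V^p)]
=X^{p-1}(\tau-k\ep m+\iota)+\frac{p-1}2X^{p-2}\lambda\ep m
+O(\sqrt\ep(1+X)^p).
\]
The left side has stationary mean zero. Using (\ref{eq:avg}), we find
\begin{equation}\label{eq:rec}
\mu_p=\Bigl(k\tau+\frac{p-1}2\Bigr)\mu_{p-1}+o(1+\mu_p),\qquad p\ge2 .
\end{equation}
By induction, every $\mu_p$ is bounded as $\ep\to0$.

Let $(\tilde X,\tilde Y)$ be a subsequential limit of $(X,Y)$. By
(\ref{eq:rec}), the size-biased law of $\tilde X$ has the moments of a gamma
variable $\Gamma$ with shape $2k\tau+1$ and scale $1/2$, and these moments
determine the law. Consequently
\[
1\ge\Pr(\tilde X>0)=\E[\tilde X]\,\E[1/\Gamma]=\E[\tilde X]/(k\tau)\ge1 .
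\]
So $\tilde X$ has no atom at zero and has the law of $X^*$. Finally,
(\ref{eq:avg}) gives $\E[\tilde X^pg(\tilde Y)]=\E[\tilde X^p]\E[g(Y^*)]$ for
all $p\ge1$ and continuous $g>0$. Moment determinacy, applied to the measure
$\E[\tilde Xg(\tilde Y);\tilde X\in\cdot\,]$, shows that $\tilde Y$ is
uniform and independent of $\tilde X$.
\end{proof}

This leads to our first main result.

\begin{theorem}\label{thm:greedy}
Under Assumption~\ref{as} and dynamic batching, for fixed $k,\alpha,\tau$
and as $\rho\uparrow1$,
\[
(1-\rho)W\to\Bigl(1+\frac Uk\Bigr)\Gamma\,\Theta
\]
in distribution and with all moments. Here $U,\Gamma,\Theta$ are independent,
$U$ is uniform on $[0,1]$, $\Gamma$ is gamma with shape $2k\tau/\alpha+1$ and
scale $\alpha/2$, and $\Theta$ is $\mathrm{Beta}(2,k-1)$, with $\Theta=1$ for
$k=1$. In particular, (\ref{eq:wk}) holds.
\end{theorem}

\begin{proof}
Given $m$ and $A\ge1$, the waiting times of the $A$ jobs of a batch are
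independent and uniform on $[0,m]$. If $A=0$, the batch has one job, which
does not wait. Averaging over jobs and using
$\E_R[Af(A)]=\lambda m\E_R[f(A+1)]$, we have for $\varphi\ge0$
\[
\E[\varphi(\ep W)]=
\frac{\E[\lambda m\,\varphi(\ep(Um+A+1+\tau))
+\exp(-\lambda m)\varphi(\ep(1+\tau))]}{\E[\lambda m+\exp(-\lambda m)]}.
\]
By Lemma~\ref{lem:gamma} and (\ref{eq:min}), $k\ep m$ converges with all
moments to $X^*\Theta_0$, where $\Theta_0$ is an independent
$\mathrm{Beta}(1,k-1)$ variable. Also $\ep A-k\ep m\to0$ in every $L^p$. So
$\ep W$ converges, with all moments, to $1+U/k$ times the size-biased version
of $X^*\Theta_0$. Size-biasing a product of independent factors size-biases
each factor, which gives $\Gamma\Theta$. The mean of the limit is
$(1+\frac1{2k})(k\tau+\frac12)\frac2{k+1}=w_k$.
\end{proof}

\begin{corollary}\label{cor:pool}
Let $k\ge2$. For all $\rho$ close enough to one, dynamic batching with a
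shared queue has a larger mean latency than random routing if
$\tau/\alpha>3/2+1/k$, and a smaller one if $\tau/\alpha<3/2+1/k$.
\end{corollary}

\begin{proof}
The limit for random routing is $w_1$, and
$w_k-w_1=\frac{k-1}{2(k+1)}\bigl(\tau-(\frac32+\frac1k)\alpha\bigr)$.
\end{proof}

\begin{remark}
The value $w_1=3\tau/2+3\alpha/4$ agrees with the heavy-traffic limit of the
upper bound in \cite[Theorem 2]{Inoue}. Lemma~\ref{lem:gamma} also gives
$(1-\rho)\E[B]\to\tau/\alpha$ for every $k$. To leading order, pooling thus
leaves the mean batch size unchanged. What it changes is the variability of
the batch sizes, and a typical job belongs to a large batch.
\end{remark}

\subsection{The Optimal Latency}\label{ssec:opt}

Put $\kappa=2k/(k+1)$ and $d=\alpha/(2k)$. For $x>0$ and $y\ge0$, define
\[
H(x,y)=\inf_{0<s\le\kappa x}\Bigl(\frac s2+\frac{\tau y}s\Bigr).
\]
For $y>0$ the infimum is attained at
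$\sigma(x,y)=\min(\kappa x,\sqrt{2\tau y})$. For $\gamma>0$ consider
\begin{equation}\label{eq:ode}
x+H(x,\psi(x))-\psi(x)+d\,\psi'(x)=\gamma,\qquad\psi(0+)=0 .
\end{equation}
The following interpretation is not used in the proofs. Suppose the work per
GPU is $x/\ep$ and evenly staggered batches last $s/\ep$. This is feasible if
$s\le\kappa x$, the latency is $(x+s/2)/\ep$, and the scaled work moves as a
diffusion with drift $\tau/s-1$ and variance $2d$. Equation (\ref{eq:ode})
is the optimality equation for the choice of $s$.

To construct a solution, let $c=1+\kappa/2$ and
$f(x)=x^{\tau/(\kappa d)}\exp(-x/d)$. Near zero, put
\begin{equation}\label{eq:local}
\psi_\gamma(x)=\frac1{d\,f(x)}\int_0^x(\gamma-cy)f(y)\,\dd y .
\end{equation}
Then $\psi_\gamma(x)/x\to\gamma/(d+\tau/\kappa)$ as $x\to0$. So
$\sigma(x,\psi_\gamma(x))=\kappa x$ for small $x$, and $\psi_\gamma$ solves
(\ref{eq:ode}) there. Since $H$ is locally Lipschitz for $x,y>0$ and
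$d\psi'\le\gamma+\psi$, the solution continues uniquely until it reaches
zero, if it ever does. Define
\begin{equation}\label{eq:gamma}
\gamma_k=\inf\{\gamma>0:\psi_\gamma(x)>0\text{ for all }x>0\}.
\end{equation}
This quantity scales with the unit of time, so we may again take $\alpha=1$.

\begin{lemma}\label{lem:ode}
If $\gamma>\gamma_k$, then $\psi_\gamma>0$ on $(0,\infty)$ and
$\psi_\gamma(x)/x\to\infty$ as $x\to\infty$. Moreover,
\begin{equation}\label{eq:bounds}
\frac{2k+1}{2k}\tau+\frac{\alpha}{2k}\ \le\ \gamma_k\ <\
\frac{2k+1}{2k}\Bigl(\tau+\frac{\alpha}{k+1}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
The right side of (\ref{eq:bounds}) is $\bar\gamma=c(d+\tau/\kappa)$. For
$\gamma=\bar\gamma$, the bound $H(x,y)\le\kappa x/2+\tau y/(\kappa x)$ gives
$((\psi_{\bar\gamma}-cx)f)'\ge0$. Hence $\psi_{\bar\gamma}(x)\ge cx$ for all
$x$. Fix $c'\in(1,c)$. There is $x_0$ such that any solution meeting the line
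$c'x$ at $x\ge x_0$ has $d\psi'\ge(c'-1)x-\sqrt{2\tau c'x}>dc'$ there. A
solution above this line at $x_0$ thus stays above it. By continuous
dependence on $\gamma$, this applies to some $\gamma<\bar\gamma$. So
$\gamma_k<\bar\gamma$.

Let $\gamma>\gamma_k$, and choose $\gamma'<\gamma$ with $\psi_{\gamma'}>0$
everywhere. Then $\psi_{\gamma'}(x)\ge x-\gamma'$. Otherwise
$d\psi_{\gamma'}'\le\gamma'-x+\psi_{\gamma'}$ would stay below a negative
constant from some point on, and $\psi_{\gamma'}$ would reach zero. The
difference $\chi=\psi_\gamma-\psi_{\gamma'}$ is positive near zero by
(\ref{eq:local}). It satisfies
\[
d\chi'\ge\gamma-\gamma'+\bigl(1-\tau/\sigma(x,\psi_{\gamma'})\bigr)\chi ,
\]
and $\sigma(x,\psi_{\gamma'}(x))\to\infty$. So $\chi$ stays positive and grows
exponentially, which proves the first claim.

In particular, $\psi_\gamma$ meets the line $x+\tau/2$, and
$\psi_\gamma'\ge1$ at the first meeting point. For $s\le\kappa x$ we have
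$s/2+\tau^2/(2s)+\tau x/s\ge\tau+\tau/\kappa$. Equation (\ref{eq:ode}) at
that point gives $\gamma\ge\tau/2+\tau/\kappa+d$, which is the left side of
(\ref{eq:bounds}).
\end{proof}

\begin{lemma}\label{lem:test}
(i) If $0<\gamma<\gamma_k$ and $\eta>0$, there is a smooth $\psi\ge0$ on
$[\eta,\infty)$ with bounded support such that
\begin{equation}\label{eq:sub}
x+H(x,\psi)-\psi+d\psi'\ge\gamma .
\end{equation}
(ii) If $\gamma>\gamma_k$, there are $\eta>0$, a smooth $\psi\ge0$ and a
Lipschitz $s>0$ on $[0,\infty)$ such that
\begin{equation}\label{eq:super}
x+\frac s2+\Bigl(\frac\tau s-1\Bigr)\psi+d\psi'\le\gamma,\qquad
s(x)\le\kappa\max(\eta,x-3\eta).
\end{equation}
On $[0,2\eta]$, $\psi$ vanishes and $s$ is constant. For large $x$, $\psi$ is
affine and $s$ is constant.
\end{lemma}

\begin{proof}
In both parts, take $\gamma'$ strictly between $\gamma$ and $\gamma_k$.

(i) The function $\psi_{\gamma'}$ first reaches zero at some $x_1$. Its left
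derivative there is $(\gamma'-x_1)/d\le0$, so $x_1\ge\gamma'$. Its extension
by zero is Lipschitz and satisfies (\ref{eq:sub}) almost everywhere with
$\gamma'$ in place of $\gamma$. Convolve it with a narrow smooth probability
density. The inequality is linear in $\psi'$ and uniformly continuous in
$(x,\psi)$ on the relevant range, so the loss is less than $\gamma'-\gamma$.

(ii) Start with $\psi_0=\psi_{\gamma'}$ and $s_0(x)=\sigma(x,\psi_0(x))$. By
Lemma~\ref{lem:ode}, there is $x_2$ with $\psi_0(x_2)\ge4x_2+4d$ and
$s_0(x_2)\ge2\tau$. Beyond $x_2$, redefine $s_0$ to be constant and $\psi_0$
to have slope $2$. As $s_0(x_2)\le2x_2$, the left side of the first
inequality in (\ref{eq:super}) is then at most $2x_2+2d-\psi_0(x_2)/2\le0$
beyond $x_2$. Before $x_2$ it equals $\gamma'$.

Now let $\psi(x)=\psi_0((x-3\eta)^+)$ and $s(x)=s_0(\max(\eta,x-3\eta))$.
Take $\eta$ so small that $s_0(x)=\kappa x$ on $(0,\eta]$ and
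$\gamma'+4\eta<\gamma$. The shift adds $3\eta$ to the left side. Raising $s$
to $\kappa\eta$ adds at most $\eta$. On $[0,3\eta)$ the left side is at most
$4\eta$. So the first inequality holds almost everywhere with
$\gamma'+4\eta$. Convolving $\psi$ with a sufficiently narrow symmetric
smooth density gives all the stated properties.
\end{proof}

The lower bound must cover policies that idle, use very unequal batches, or
change their behavior quickly. We obtain it from a pathwise inequality on
long time windows.

\begin{lemma}\label{lem:lower}
$\liminf\ep W^*\ge\gamma_k$.
\end{lemma}

\begin{proof}
Take $\gamma,\eta,\psi$ as in Lemma~\ref{lem:test}(i). Put
$h(x)=H(x,\psi(x))$, which is bounded and uniformly continuous on
$[\eta,\infty)$. Consider any policy; all estimates below are uniform over
policies. Let $Q$ be the number of waiting jobs, and let $a_j$ and $r_j$ be
the elapsed and residual processing times on GPU $j$, both zero if it is
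idle. Let $\mathcal A(t)$ count arrivals in $[0,t]$. Define the overhead
$\Omega(t)$ as the total idle time of the GPUs plus $\tau$ times the number
of batch starts in $[0,t]$. Then
\begin{equation}\label{eq:work}
Q(t)+\sum_jr_j(t)=\mathcal A(t)-kt+\Omega(t).
\end{equation}
In this proof, $X(t)=\eta+(\ep/k)(Q(t)+\sum_jr_j(t))$. Let
$G(t)=\int_0^t\psi(X)\,\dd\Omega$, where a batch start at $X=x$ contributes
$\int_0^\tau\psi(x+\ep y/k)\,\dd y$.

Let $F$ be a primitive of $\psi$; it is bounded. By (\ref{eq:work}) and the
compensation formula for Poisson arrivals,
\[
\E[F(X(t))-F(\eta)]=\E\int_0^t
\bigl\{\lambda(F(X+\ep/k)-F(X))-\ep\psi(X)\bigr\}\dd u+\frac\ep k\E[G(t)].
\]
The integrand is $\ep^2(d\psi'-\psi)(X)+O(\ep^3)$. So (\ref{eq:sub}) gives
\begin{equation}\label{eq:global}
\E\int_0^t(X+h(X))\,\dd u-\frac{\E[G(t)]}{k\ep}\ge(\gamma-C\ep)t-C\ep^{-2}.
\end{equation}

Fix $K\ge1$ and divide time into windows of length $K/\ep$. For one window,
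with $\Delta$ denoting the increment over it, put
\[
\mathcal D=\ep\int_{\rm window}\Bigl(\eta+\frac{\ep L}k-X-h(X)\Bigr)\dd u
+\frac{\Delta G}k .
\]
We show that $\E[\mathcal D]\ge-C$ for small $\ep$, where $C$ does not depend
on $K$. This suffices. Summing over windows and using (\ref{eq:global}) gives
$\eta+\rho\ep\overline W\ge\gamma-C\ep-C/K$. We then let $\ep\to0$,
$K\to\infty$, $\eta\to0$ and $\gamma\uparrow\gamma_k$, in this order.

The batch on a busy GPU $j$ contains $a_j+r_j-\tau$ jobs. Therefore
\begin{equation}\label{eq:age}
\eta+\frac{\ep L}k-X\ge\frac\ep k\sum_ja_j-\ep\tau ,
\end{equation}
and $\mathcal D\ge-CK$ always. By Kolmogorov's inequality, outside an event
of probability at most $kK\ep^{1/3}$, the number of arrivals since the start
of the window stays within $\ep^{-2/3}$ of its mean. It is enough to prove
$\mathcal D\ge-C$ when this holds. For any two times in the window we then
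have
\begin{equation}\label{eq:XO}
X(u)-X(u')=\frac\ep k(\Omega(u)-\Omega(u'))+O(\ep^{1/3}).
\end{equation}

\emph{Case 1: $\Delta\Omega>\ep^{-1/4}$.} If $h(X)\le1/K$ throughout the
window, then $\mathcal D\ge-1-o(1)$. Otherwise, since
$H(x,y)\le H(\eta,y)\to0$ as $y\to0$, there is a time $u$ with
$\psi(X(u))\ge c_K$, for a constant $c_K>0$. At least $\ep^{-1/4}/2$ units of
overhead accrue in the window on one side of $u$. While the $\ep^{-1/4}/2$
units nearest to $u$ accrue, $X=X(u)+o(1)$ by (\ref{eq:XO}). Hence
$\Delta G\ge c_K\ep^{-1/4}/4$, and $\mathcal D\ge0$ for small $\ep$.

\emph{Case 2: $\Delta\Omega\le\ep^{-1/4}$.} Now $X=x+O(\ep^{1/3})$ throughout
the window, where $x$ is its initial value. The window contains
$n\le\ep^{-1/4}/\tau$ starts, so $\Delta G\ge\tau n\psi(x)-o(1)$. If
$\psi(x)=0$, then $\mathcal D\ge-o(1)$. Otherwise put $s=\sigma(x,\psi(x))$
and $\omega=\tau\psi(x)/s^2-1/2$. Both are bounded uniformly in $x\ge\eta$,
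and
\begin{equation}\label{eq:dual}
\omega\ge0,\qquad\omega\kappa x=\omega s,\qquad h(x)=(1+\omega)s .
\end{equation}

Multiply time by $\ep$, so that the window has length $K$. The busy time of
the GPUs splits into at most $n+k$ pieces, one per batch, of total length
$kK-o(1)$. On a piece of length $y$, the integrals of $\ep a_j$ and of
$\ep r_j$ are each at least $y^2/2\ge sy-s^2/2$. Thus
\begin{equation}\label{eq:pieces}
\min\Bigl(\int\sum_j\ep a_j,\ \int\sum_j\ep r_j\Bigr)\ge ksK-\frac{ns^2}2-C .
\end{equation}
The starts cut the window into at most $n+1$ intervals, and a job arriving in
one of them waits at least until its end. On an interval of length $y$, the
integral of $\ep Q$ is therefore at least $ky^2/2-o(1)y$. Since
$ky^2/2\ge sy-s^2/(2k)$, we get $\int\ep Q\ge sK-ns^2/(2k)-C$. Adding this to
(\ref{eq:pieces}) and recalling the definition of $X$,
\[
kxK\ge(k+1)sK-\frac{k+1}{2k}ns^2-C .
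\]
Multiply by $\kappa\omega$ and use (\ref{eq:dual}) to obtain
$\omega(ns^2-ksK)\ge-C$. Finally, by (\ref{eq:age}), (\ref{eq:dual}) and
(\ref{eq:pieces}),
\begin{align*}
k\mathcal D&\ge ksK-\frac{ns^2}2-(1+\omega)ksK
+\Bigl(\frac12+\omega\Bigr)ns^2-C\\
&=\omega(ns^2-ksK)-C\ \ge\ -C .\qedhere
\end{align*}
\end{proof}

For the matching upper bound, fix $\gamma>\gamma_k$ and take $\eta,\psi,s$
from Lemma~\ref{lem:test}(ii). The \emph{staggered policy} uses the GPUs in
cyclic order at times $0=t_0<t_1<\cdots$, whose spacings are
$T_n=t_n-t_{n-1}=g_n+\tau/k$ with integers $g_n$. Initially
$g_1=\dots=g_{k-1}=\lceil s(0)/(k\ep)\rceil$. At time $t_n$, with $Q_n$ jobs
waiting, the policy computes
\[
X_n=\frac\ep k\Bigl(Q_n+\sum_{i=1}^{k-1}(k-i)g_{n+i}\Bigr),\qquad
g_{n+k}=\Bigl\lceil\frac{s(X_n)}{k\ep}\Bigr\rceil,\qquad
b_n=\sum_{i=1}^kg_{n+i}.
\]
The GPU whose turn it is takes $\min(Q_n,b_n)$ jobs, if there are any. It is
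free again by its next turn, because $t_{n+k}-t_n=b_n+\tau$.

\begin{lemma}\label{lem:upper}
The staggered policy satisfies $\limsup\ep\overline W\le\gamma$.
\end{lemma}

\begin{proof}
Let $A_{n+1}$ be the number of arrivals in $(t_n,t_{n+1}]$, and put
\[
P_n=\frac\ep k\sum_{i=1}^k(k+1-i)g_{n+i},\quad
\hat X_n=\max(X_n,P_n),\quad
\delta_{n+1}=\frac\ep k(A_{n+1}-kg_{n+1}).
\]
Then $(k/\ep)(\hat X_n-P_n)$ jobs are left waiting at $t_n$, and
$X_{n+1}=\hat X_n+\delta_{n+1}$. The function $s$ is bounded and bounded away
from zero, so $1/C\le\ep T_n\le C$ and $P_n\le C$. Write $\E_n$ for expectation
given the history up to $t_n$, which determines $T_{n+1}$. We have
\begin{equation}\label{eq:delta}
\E_n[\delta_{n+1}]=\ep^2T_{n+1}\Bigl(\frac{\tau}{k\ep T_{n+1}}-1\Bigr),\qquad
\E_n[\delta_{n+1}^2]=2d\ep^2T_{n+1}+O(\ep^2),
\end{equation}
and $\E_n[\delta_{n+1}^4]\le C\ep^2$.

We first show that a shortage of jobs has a negligible effect. Let
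$S_n=\sum_{i=0}^{k-1}|\delta_{n-i}|$ and $x_n=\max(X_n,2\eta)$, for $n\ge k$.
For $0\le i<k$ we have $X_{n-i}\le X_n+S_n$. The second inequality in
(\ref{eq:super}) gives, for small $\ep$,
\[
P_n\le\kappa^{-1}\max_{0\le i<k}s(X_{n-i})+C\ep\le\max(2\eta,X_n+S_n-2\eta).
\]
Consequently
\begin{equation}\label{eq:short}
0\le\max(\hat X_n,2\eta)-x_n\le\zeta_n:=(S_n-2\eta)^+,\qquad
\E[\zeta_n]\le C\E[S_n^4]\le C\ep^2 .
\end{equation}
In particular $\|x_{n+1}-x_n\|_2\le C\sqrt\ep$. Put $s_n=s(X_n)=s(x_n)$. As $s$
is Lipschitz,
\begin{equation}\label{eq:frozen}
\|s_{n-k+1}-s_n\|_2+\max_{|i|\le k}\|k\ep g_{n+i}-s_n\|_2\le C\sqrt\ep,
\qquad n\ge3k .
\end{equation}
Below, $n\ge3k$, and $\mathcal E_n$ denotes nonnegative error terms with
$\E[\mathcal E_n]\le C\sqrt\ep$.

During $[t_n,t_{n+1})$, at most $b_{n-k+1}+\dots+b_n$ jobs are in service.
Using (\ref{eq:short}), (\ref{eq:frozen}) and $1+\frac1{2k}-\frac1\kappa=\frac12$,
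\begin{align}
\frac\ep k\E_n\int_{t_n}^{t_{n+1}}L\,\dd u
&\le T_{n+1}\Bigl(\hat X_n-P_n+\frac{\ep T_{n+1}}2
+\frac\ep k\sum_{i=0}^{k-1}b_{n-i}\Bigr)\nonumber\\
&\le T_{n+1}\Bigl(x_n+\frac{s_n}2+\mathcal E_n\Bigr).\label{eq:cost}
\end{align}

Let $F(x)=\int_0^x\psi\ge0$. Since $F$ vanishes on $[0,2\eta]$ and $P_n$ is
bounded, $F(\hat X_n)-F(X_n)\le C\zeta_n$. We expand
$F(\hat X_n+\delta_{n+1})$ to second order, using (\ref{eq:delta}), the bound
$k\ep T_{n+1}\ge s_{n-k+1}$, and the boundedness of $\psi'$ and $\psi''$.
Together with (\ref{eq:short}), this gives
\[
\frac{\E_n[F(X_{n+1})-F(X_n)]}{\ep^2}\le T_{n+1}
\Bigl(\Bigl(\frac\tau{s_{n-k+1}}-1\Bigr)\psi(x_n)+d\psi'(x_n)+\mathcal E_n\Bigr).
\]
Here $s_{n-k+1}$ may be replaced by $s_n$, although $\psi$ is unbounded. If
the two differ, then $\min(X_n,X_{n-k+1})\le C$, and so
$\psi(x_n)\le C(1+S_n)$. The resulting error has mean $O(\sqrt\ep)$ by
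(\ref{eq:frozen}) and the Cauchy--Schwarz inequality. Adding (\ref{eq:cost})
and applying (\ref{eq:super}) at $x_n$, we obtain
\[
\E_n\Bigl[\frac\ep k\int_{t_n}^{t_{n+1}}L\,\dd u
+\frac{F(X_{n+1})-F(X_n)}{\ep^2}\Bigr]\le\gamma T_{n+1}+\frac{\mathcal E_n}\ep .
\]
Sum over the $n\ge3k$ with $t_n<t$. This condition is known at time $t_n$ and
forces $n\le C\ep t$. Since $F\ge0$, taking expectations gives
$(\ep/k)\E\int_0^tL\,\dd u\le(\gamma+C\sqrt\ep)t+C_\ep$, where $C_\ep$ does not
depend on $t$. Hence $\rho\ep\overline W\le\gamma+C\sqrt\ep$.
\end{proof}

Lemmas~\ref{lem:ode}, \ref{lem:lower} and \ref{lem:upper} prove our second
main result.

\begin{theorem}\label{thm:opt}
Under Assumption~\ref{as}, for fixed $k,\alpha,\tau$,
\[
\lim_{\rho\uparrow1}(1-\rho)W^*=\gamma_k ,
\]
where $\gamma_k$ is given by (\ref{eq:gamma}) and satisfies
(\ref{eq:bounds}). For every $\gamma>\gamma_k$, a staggered policy achieves
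$\limsup_{\rho\uparrow1}(1-\rho)\overline W\le\gamma$.
\end{theorem}

\begin{corollary}\label{cor:ratio}
For every $k\ge1$,
\[
1<\lim_{\rho\uparrow1}\frac{\E[W]}{W^*}=\frac{w_k}{\gamma_k}<\frac{2k+1}{k+1},
\]
and $w_k/\gamma_k\to2$ as $k\to\infty$ with $\alpha,\tau$ fixed.
\end{corollary}

\begin{proof}
The right side of (\ref{eq:bounds}) is at most $w_k$, and the left side
exceeds $\tau+\alpha/(2k)$. Both sides tend to $\tau$, while $w_k\to2\tau$.
\end{proof}

\subsection{Bounds at Every Load}

Simpler versions of the two preceding arguments bound the optimal latency
without passing to a limit.

\begin{theorem}\label{thm:all}
Under Assumption~\ref{as}, for every $k\ge1$ and $0<\rho<1$,
\[
\frac{2k+1}{2k}\cdot\frac\tau{1-\rho}-\frac1{2\lambda}\ \le\ W^*\ \le\
\frac{2k+1}{2k}\left(\frac{\bigl(\sqrt\tau+\sqrt{\alpha/(2k+1)}\bigr)^2}{1-\rho}
+\alpha\right).
\]
\end{theorem}

\begin{proof}
Take a policy with $\overline W<\infty$, and let $t\to\infty$ along a sequence
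on which $\E[L(t)]$ is bounded. Put $y=\rho\tau/\ep$. By (\ref{eq:work}), the
number $n$ of starts in $[0,t]$ satisfies $\E[n]\le\lambda t/y+O(1)$. A
completed batch of size $b$ contributes $b(b+\tau)\ge(2y+\tau)b-y^2$ to
$\int_0^tL$ while in service. The mean number of completed jobs is
$\lambda t-O(1)$, so service contributes at least $\lambda t(y+\tau)-O(1)$ in
mean.

Next, $Q$ is at least the number $Q_0$ of arrivals since the last start.
Between two starts, at most one arrival finds $Q_0=i$. The mean time spent
with $Q_0=i$ is therefore at most $(\E[n]+1)/\lambda$. Since
$\sum_{i\ge0}(y-\frac12-i)^+\le y^2/2$,
\[
\E\int_0^tQ\,\dd u\ge\Bigl(y-\frac12\Bigr)t-\frac{(\E[n]+1)y^2}{2\lambda}
\ge\frac{y-1}2t-O(1).
\]
Thus $\overline W\ge y+\tau+(y-1)/(2\lambda)$, which is the lower bound.

For the upper bound, let $z_0=\sqrt{\tau/(2k+1)}$, and choose the least
integer $b$ with $z:=\ep(b+\tau)-\tau\ge z_0$. Then $z\le z_0+\ep$. Every
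$T=(b+\tau)/k$ time units, let the next GPU in cyclic order take up to $b$
jobs. The number of jobs left behind is a random walk reflected at zero,
whose steps have mean $-z$ and variance $\lambda T$. By Kingman's inequality
\cite{Kingman}, its mean is at most $\lambda T/(2z)$. Hence
\[
\overline W\le kT+\frac T2+\frac T{2z}
=\frac{2k+1}{2k\ep}\Bigl(\tau+z+\frac{z_0^2}z+\frac1{2k+1}\Bigr),
\]
and $z+z_0^2/z\le2z_0+\ep$ gives the claim.
\end{proof}

\section{Numerical Evaluation}\label{sec:num}

Table~\ref{tab} evaluates (\ref{eq:wk}) and (\ref{eq:bounds}) for the
ResNet-50 parameters fitted in \cite{Inoue}. In milliseconds, these are
$(\alpha,\tau)=(0.1438,1.8874)$ for the Tesla V100 and $(0.5833,1.4284)$ for
the Tesla P4. The entries come from the formulas; we report no simulations or
new measurements.

\begin{table}[ht]
\centering
\caption{Limit of $(1-\rho)\times$ mean latency, in milliseconds. The intervals
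are the bounds (\ref{eq:bounds}), rounded outward.}
\label{tab}
\begin{tabular}{|c|ccc|ccc|}
\hline
&\multicolumn{3}{c|}{Tesla V100}&\multicolumn{3}{c|}{Tesla P4}\\
$k$&Random&Shared&Optimal&Random&Shared&Optimal\\
\hline
1&2.94&2.94&[2.90, 2.94]&2.58&2.58&[2.43, 2.59]\\
2&2.94&3.21&[2.39, 2.42]&2.58&2.62&[1.93, 2.03]\\
4&2.94&3.43&[2.14, 2.16]&2.58&2.70&[1.67, 1.74]\\
8&2.94&3.58&[2.01, 2.03]&2.58&2.77&[1.55, 1.59]\\
\hline
\end{tabular}
\end{table}

Both GPUs have $\tau/\alpha>2$, so Corollary~\ref{cor:pool} favors random
routing for every $k\ge2$. On one V100, the heavy-traffic latency of dynamic
batching is within $1.3\%$ of the optimum. On eight V100s with a shared queue,
it is about $22\%$ above that of random routing and more than $77\%$ above
the optimum. Good performance of the rule on one GPU thus does not carry over
to a pool.

\section{Conclusion}\label{sec:end}

For any fixed number of identical GPUs with Poisson arrivals, unlimited batch
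sizes and deterministic affine processing times, we found the heavy-traffic
latency distribution of dynamic batching and the heavy-traffic limit of the
optimal mean latency. With a shared queue, dynamic batching divides the work
among the GPUs like a uniform random point of a simplex. The resulting
variation in batch size makes pooling harmful near saturation when $k\ge2$
and $\tau/\alpha>3/2+1/k$. Staggering removes this variation, and it lowers
the limiting latency by a factor that approaches two for large pools.

Theorems~\ref{thm:greedy} and \ref{thm:opt} give no rate of convergence, and
we do not claim that the convergence is uniform in $k$. The latency of
dynamic batching on several GPUs at moderate loads remains open.

\end{document}
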